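\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title[Rare-event analysis of non-Gaussian Jacobi ensembles]{Tail probabilities of extremals of Jacobi ensembles with bounded non-Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ and $B$ be the Gram matrices of two samples with i.i.d.\ centered bounded entries, where both ratios of sample size to dimension have finite limits greater than one. We determine the exponential decay rate of the probability that an extremal root of $\det(A-\lambda(A+B))=0$ passes a given level outside the bulk. The rate is the mountain pass value of an explicit functional. It never exceeds the rate of the real Jacobi ensemble, and it equals that rate near the spectral edge. Far enough from the edge it is strictly smaller if the entries have an atom, as random signs do. The same method gives the lower tail rate of the smallest eigenvalue of $B$ when boundedness is replaced by finite variance. For bounded entries we also construct unbiased, asymptotically efficient importance sampling estimators for the tails of the extremal roots.
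\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 65C05

\section{Introduction}

A small $p$-value is the probability of a rare event. For Roy's largest root test this probability is usually computed from the Jacobi ensemble, which describes Gaussian data. Many data sets are discrete or bounded, and universality theorems for typical fluctuations do not tell us whether the Gaussian computation remains correct far in the tail.

We answer this question on the exponential scale for bounded data. A single family of changes of measure gives both the large deviation rate and an efficient estimator.

\subsection{Basic importance sampling}
Let $E_n$ be events with $0<\PP(E_n)\to0$. An importance sampling estimator is a random variable $F_n\ge0$, simulated under another measure $R$, such that $\E^R[F_n]=\PP(E_n)$. By Jensen's inequality, $\E^R[F_n^2]\ge\PP(E_n)^2$. The estimator is \emph{asymptotically efficient} if this bound is attained on the logarithmic scale, that is,
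$$
\lim_{n\to\infty}\frac{\log\E^R[F_n^2]}{2\log\PP(E_n)}=1 .
$$

\subsection{Motivations}
Let $\xi$ be a real random variable with mean $0$ and variance $1$. Let $X$ be a $p\times n$ matrix of independent copies of $\xi$, with rows $X_1,\dots,X_p$ and $p=p_1+p_2$. Set
$$
A=\sum_{i\le p_1}X_iX_i^T,\qquad B=\sum_{i>p_1}X_iX_i^T .
$$
Let $\lambda_{(n)}$ and $\lambda_{(1)}$ be the supremum and the infimum of $v^TAv/v^T(A+B)v$ over all $v$ with $Xv\neq0$, where $\sup\emptyset=0$ and $\inf\emptyset=1$. These statistics test the equality of two covariance matrices. They do not change when all rows are multiplied by the same invertible matrix.

Suppose that $p_i/n\to\kappa_i\in(1,\infty)$, and put $\kappa=\kappa_1+\kappa_2$. For Gaussian $\xi$, the roots of $\det(A-\lambda(A+B))$ form the $\beta$-Jacobi ensemble with $\beta=1$. Its bulk has the endpoints
$$
u_1=\kappa^{-2}\big(\sqrt{\kappa_1(\kappa-1)}-\sqrt{\kappa_2}\big)^2,\qquad
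u_2=\kappa^{-2}\big(\sqrt{\kappa_1(\kappa-1)}+\sqrt{\kappa_2}\big)^2 .
$$
Ma and Wang \cite{MW} proved large deviation principles for the extremals of $\beta$-Jacobi ensembles. In the present notation, their rate for $\PP(\lambda_{(n)}>x)$ is
\begin{equation}\label{Jx}
J(x)=\frac\kappa2\int_{u_2}^x\frac{\sqrt{(s-u_1)(s-u_2)}}{s(1-s)}\dd s,\qquad u_2<x<1 .
\end{equation}
They also built asymptotically efficient estimators, following the Laguerre construction of Jiang, Leder and Xu \cite{JLX}. See \cite{For,MW2} for finer asymptotics and \cite{WZ} for deviations into the bulk. These works rest on the joint density of the eigenvalues, which is not available for general $\xi$.

The Tracy--Widom limit of $\lambda_{(n)}$, due to Johnstone \cite{Joh}, was extended to non-Gaussian entries by Han, Pan and Zhang \cite{HPZ}. For large deviations, Guionnet and Husson \cite{GH} considered \emph{sharp sub-Gaussian} entries, meaning that $\E e^{s\xi}\le e^{s^2/2}$ for all $s$. Random signs are an example. They proved that the largest eigenvalue of a Wigner or Wishart matrix then has the Gaussian rate. For other sub-Gaussian Wigner matrices the rate can be smaller \cite{AGH}, and Cook, Ducatez and Guionnet \cite{CDG} determined it for a wide class of entries.

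The event $\{\lambda_{(n)}>x\}$ says that the indefinite combination $(1-x)A-xB$ has a positive eigenvalue. Husson and McKenna \cite{HM} treated matrices $X^T\Gamma X$ in two cases: positive $\Gamma$ with sharp sub-Gaussian entries, and indefinite $\Gamma$ with Gaussian entries. The second case had been computed by Maillard \cite{Mai}. Our problem has indefinite $\Gamma$ and non-Gaussian entries together.

Even $\Gamma=-\mathrm{Id}$, which corresponds to the smallest eigenvalue of $B$, is not covered by these results. In that case exponential bounds are known \cite{LPRT,RV}, convergence to the edge holds under finite variance \cite{Tik}, and rates were studied in fixed or slowly growing dimension \cite{FHK}. To our knowledge, the exact rate in proportional dimension was not known for either problem.

\subsection{Large deviations of the extremals}
We treat both problems through the event
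$$
\{\lmax(H)>\theta\},\qquad H=\frac{A-tB}{n},
$$
in one of the following two settings. We write $y_\pm=(\sqrt{\kappa_2}\pm1)^2$.

\begin{itemize}
\item[{\bf J}:] $|\xi|\le D$ for a constant $D$, $p_i/n\to\kappa_i\in(1,\infty)$ for $i=1,2$, and $x\in(u_2,1)$. Put $t=x/(1-x)$, $\theta=0$ and $\cA=(0,1)$. The event is $\{\lambda_{(n)}>x\}$.
\item[{\bf L}:] $p_1=\kappa_1=0$, $p_2/n\to\kappa_2\in(1,\infty)$, and $y\in(0,y_-)$, with no further condition on $\xi$. Put $t=1$, $\theta=-y$ and $\cA=(0,\infty)$. The event is $\{\lambda_{\min}(B)<ny\}$.
\end{itemize}
In both settings the function
$$
\chi(a)=\frac1a+\frac{\kappa_1}{1-a}-\frac{\kappa_2t}{1+ta},\qquad a\in\cA,
$$
takes the value $\theta$ at exactly two points $a_-<a_+$ (Lemma \ref{chi}).

Let $b$ and $c$ be real sequences with finitely many nonzero terms, and let $|\cdot|$ be the Euclidean norm. With independent copies $\xi_j$ of $\xi$, put
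$$
\xi_b=\sum_jb_j\xi_j,\qquad L_c(s)=\sum_i\log\E e^{c_is\xi},
$$
\begin{equation}\label{Psi}
\Psi(a,c)=\inf_{\zeta>0}\Big\{\frac{\zeta a}2+\log\int_\R e^{L_c(s)-\zeta s^2/2}\frac{\mathrm ds}{\sqrt{2\pi}}\Big\}.
\end{equation}
Our functional is $\Phi(a,b,c)=\Phi_0(a)+\Phi_1(a,b)+\Phi_2(a,c)$, where $a\in\cA$ and
\begin{align*}
\Phi_0(a)&=\frac12\int_{a_-}^a(\theta-\chi(s))\dd s,\\
\Phi_1(a,b)&=\frac{\theta|b|^2}2-\kappa_1\log\E\exp\Big\{\frac{\xi_b^2}{2(1-a)}\Big\}-\kappa_2\log\E\exp\Big\{\frac{-t\xi_b^2}{2(1+ta)}\Big\},\\
\Phi_2(a,c)&=\frac{|c|^2}2-\Psi(a,c)+\Psi(a,0).
\end{align*}
In setting {\bf L} we always take $c=0$ and omit all terms with the factor $\kappa_1$.

A path is \emph{admissible} if it is a continuous map from $[0,1]$ to $\cA\times\R^k\times\R^m$ for some $k,m$, starts at $(a_-,0,0)$, and ends at a point where $\Phi<0$. Note that $\Phi(a_-,0,0)=0$. Define the mountain pass value
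\begin{equation}\label{I}
I=\inf_{\gamma\ \mathrm{admissible}}\ \max_{0\le r\le1}\Phi(\gamma(r)).
\end{equation}
We write $I(x)$ for this number in setting {\bf J} and $I^{\mathrm L}(y)$ in setting {\bf L}.

\begin{thm}\label{T1}
Let $\xi$ be bounded, with mean $0$ and variance $1$, and let $p_i/n\to\kappa_i\in(1,\infty)$ for $i=1,2$. For every $x\in(u_2,1)$,
$$
\lim_{n\to\infty}\frac1n\log\PP(\lambda_{(n)}>x)=-I(x).
$$
For every $x\in(0,u_1)$, $\frac1n\log\PP(\lambda_{(1)}<x)$ converges to $-\widetilde I(1-x)$, where $\widetilde I$ is $I$ with $\kappa_1$ and $\kappa_2$ interchanged.
\end{thm}

\begin{thm}\label{T2}
Let $\xi$ have mean $0$ and variance $1$, and let $p_2/n\to\kappa_2\in(1,\infty)$. For every $y\in(0,y_-)$,
$$
\lim_{n\to\infty}\frac1n\log\PP(\lambda_{\min}(B)<ny)=-I^{\mathrm L}(y).
$$
\end{thm}

We next compare these rates with the Gaussian ones, which are \eqref{Jx} and
$$
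J^{\mathrm L}(y)=\int_y^{y_-}\frac{\sqrt{(y_--s)(y_+-s)}}{2s}\dd s .
$$

\begin{thm}\label{T3}
Under the assumptions of Theorem \ref{T1}, the following hold.
\begin{itemize}
\item[(i)] $0<I(x)\le J(x)$ for all $x\in(u_2,1)$.
\item[(ii)] There is $x_0>u_2$, depending on $\kappa_1,\kappa_2$ and the law of $\xi$, such that $I=J$ on $(u_2,x_0)$.
\item[(iii)] With $\rho=\varlimsup_{|b|\to\infty}\E e^{-\xi_b^2/2}$, we have $\lim_{x\uparrow1}I(x)=\kappa_2\log(1/\rho)$. This limit is finite if $\xi$ has an atom, and it equals $\kappa_2\log2$ for random signs.
\end{itemize}
Under the assumptions of Theorem \ref{T2}, $0<I^{\mathrm L}\le J^{\mathrm L}$, and $I^{\mathrm L}=J^{\mathrm L}$ on some interval $(y_0,y_-)$.
\end{thm}

Thus, on the exponential scale, the Gaussian $p$-value is correct near the edge and is never too large. Since $J(x)\to\infty$ as $x\uparrow1$, it is exponentially too small for $x$ near $1$ whenever the data are discrete. In that case $I$ cannot be analytic. This transition occurs for random signs too, although the largest eigenvalue of $A$ then has the Gaussian rate everywhere \cite{GH}.

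\begin{rem}
The arguments of $\Phi$ describe a direction in which the quadratic form of $H$ is large. The vector $b$ lists its few large coordinates, and $a$ is the squared length of the remaining part. The vector $c$ describes a few rows of the first sample that are aligned with this direction. For sharp sub-Gaussian entries, choosing $\zeta=1/a+|c|^2$ in \eqref{Psi} gives $\Phi_2\ge0$, so one may take $c=0$ in \eqref{I}. In general it suffices to use the rays in \eqref{Iray} below. We do not solve the variational problem in closed form outside the Gaussian range.
\end{rem}

\begin{rem}
Theorem \ref{T1} needs some tail assumption. One entry of the first sample that exceeds a large multiple of $\sqrt n$ creates an outlier. Hence the rate is zero if $\log\PP(|\xi|>s)=o(s^2)$.
\end{rem}

\subsection{Asymptotic efficiency of the importance sampling estimators}
In Section \ref{S2} we construct an estimator $F_{n,\eps}$ which depends on a small parameter $\eps$.

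\begin{thm}\label{T4}
Under the assumptions of Theorem \ref{T1}, fix $x\in(u_2,1)$. There is a constant $C$ such that, for all small $\eps>0$, the estimator $F_{n,\eps}$ is unbiased for $\PP(\lambda_{(n)}>x)$ and
$$
\varlimsup_{n\to\infty}\frac1n\log\E^R[F_{n,\eps}^2]\le-2I(x)+C\eps .
$$
Consequently, $F_{n,\eps_n}$ is asymptotically efficient for a suitable sequence $\eps_n\to0$.
\end{thm}

Interchanging the two samples gives an estimator for $\lambda_{(1)}$.

Tilting along a random direction is the method of \cite{GH}. Two further ideas come from \cite{CDG}: recording the large coordinates of the top eigenvector, and varying the tilt until the eigenvalue reaches the desired level. Here we also record the large coordinates of the image of the eigenvector under $X$. For the lower bound we change the tilt one row at a time and show that the top eigenvalue cannot jump over a small window. This argument works along any path, and it requires no concentration of the eigenvalue under the tilted laws. That is why finite variance suffices in Theorem \ref{T2}.

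Section \ref{S2} introduces the changes of measure and the estimator. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S3}, and Theorems \ref{T3} and \ref{T4} in Section \ref{S4}. The auxiliary lemmas are in the Appendix.

\section{Construction of the importance sampler}\label{S2}

From now on, $I$ and $J$ denote the rates in either setting. By Lemma \ref{chi}, $J=\Phi_0(a_+)$. The function $\Phi_0$ increases on $[a_-,a_+]$ and then decreases to $-\infty$. Hence the path with $b=c=0$ shows that
\begin{equation}\label{IJ}
0\le I\le J .
\end{equation}

By Lemma \ref{esd}, the empirical spectral measure $\mu_H$ of $H$ converges to a measure $\mu$ supported in $(-\infty,\theta_*]$, where $\theta_*=\min\chi<\theta$. For $\theta'>\theta_*$ put $U(\theta')=\int\log(\theta'-s)\,\mu(\mathrm ds)$. Let $Y=\xi_b+\sqrt a\,g$, where $g$ is an independent standard Gaussian variable, and define
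\begin{equation}\label{Phi}
\begin{aligned}
\Phi^{\theta'}(a,b,c)={}&\frac12\big\{\theta'(a+|b|^2)+|c|^2-U(\theta')\big\}-\Psi(a,c)\\
&-\kappa_1\log\E e^{Y^2/2}-\kappa_2\log\E e^{-tY^2/2}.
\end{aligned}
\end{equation}
Integrate out $g$, and use $\Psi(a,0)=\frac12(1+\log a)$ and \eqref{U}. This gives
\begin{equation}\label{Phi0}
\Phi^\theta=\Phi,\qquad \Phi^{\chi(a)}(a,0,0)=0\quad\text{for }0<a\le a_- .
\end{equation}

\subsection{Tilted laws}
A \emph{tilt} consists of sets $\cI\subset\{1,\dots,p_1\}$ and $\cJ\subset\{1,\dots,n\}$, a point $(a,b,c)\in\cA\times\R^{\cJ}\times\R^{\cI}$, and a truncation level $K$. Put $n'=n-|\cJ|$, and let $\zeta$ be the minimizer in \eqref{Psi}. By Lemma \ref{psi},
$$
\nu(s)=(2\pi)^{-1/2}\exp\big\{L_c(s)-\zeta(s^2-a)/2-\Psi(a,c)\big\}
$$
is a probability density with second moment $a$.

Draw $s=(s_j)_{j\notin\cJ}$ with independent coordinates of density $\nu$. Let $V\in\R^n$ equal $b$ on $\cJ$ and $s/\sqrt n$ off $\cJ$. Given $s$, draw the rows independently, row $i$ having density proportional to $e^{f_i}$ with respect to its original law, where
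$$
f_i=\begin{cases}
c_i\sum_{j\notin\cJ}X_{ij}s_j,&i\in\cI,\\[2pt]
\frac12\min\{(X_i\cdot V)^2,K^2\},&i\le p_1,\ i\notin\cI,\\[2pt]
-\frac t2(X_i\cdot V)^2,&i>p_1 .
\end{cases}
$$
Let $\varphi_1(V)$ and $\varphi_2(V)$ be the normalizing constants $\E e^{f_i}$ in the second and third cases. The normalizing constants of the rows in $\cI$ multiply to $\exp\sum_jL_c(s_j)$. Therefore $(s,X)$ has the following density with respect to $\mathrm ds\otimes\PP$:
\begin{equation}\label{L}
\cL(s,X)=\frac{\exp\big\{\sum_if_i-\zeta(|s|^2-n'a)/2-n'\Psi(a,c)\big\}}{(2\pi)^{n'/2}\,\varphi_1(V)^{p_1-|\cI|}\,\varphi_2(V)^{p_2}} .
\end{equation}
Completing the square in the rows of $\cI$, we find
\begin{equation}\label{sumf}
\sum_if_i=\frac n2\big(V^THV+|c|^2\big)-\Delta_1-\Delta_2-\Delta_3,
\end{equation}
where $\Delta_3=\sum_{i\in\cI}\sqrt n\,c_i\,X_i\cdot b$ and
$$
\Delta_1=\frac12\sum_{i\in\cI}(X_i\cdot V-\sqrt n\,c_i)^2,\qquad
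\Delta_2=\frac12\sum_{i\le p_1,\,i\notin\cI}\big((X_i\cdot V)^2-K^2\big)_+ .
$$

\subsection{Labels}\label{S22}
In setting {\bf L}, in this subsection and in Section \ref{S31} only, we replace each row with $|X_i|>2\sqrt n$ by zero and put $D=2$. This can only increase $\lmax(H)$. The rows stay independent, and $\varphi_2$ changes by $o(1)$ uniformly in $V$. In both settings we then have $|X_i|^2\le D^2n$.

Let $T^2=\kappa_2t/\kappa_1$ in setting {\bf J} and $T^2=\kappa_2/y$ in setting {\bf L}. For finitely supported $z$ and $d$ with $|z|\le1$ (and $d=0$ in setting {\bf L}), consider the ray
$$
\gamma_{z,d}(\tau)=\big(a_-+\tau^2(1-|z|^2),\ \tau z,\ \tau d\big),\qquad 0\le\tau\le T,
$$
for as long as its first coordinate lies in $\cA$. By Lemma \ref{ray}, $\Phi$ attains its maximum on this ray. Let $\tau(z,d)$ be the smallest maximizer. The same lemma gives
\begin{equation}\label{Iray}
I':=\inf_{z,d}\ \max_\tau\ \Phi(\gamma_{z,d}(\tau))\ \ge\ I .
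\end{equation}
It will turn out that $I'=I$.

By the standard net bound for matrices with bounded centered entries, we can fix $C_0\ge1$ such that, for large $n$,
\begin{equation}\label{norm}
\PP(\|A\|>C_0n)\le e^{-(2J+1)n}.
\end{equation}
Let $0<\eps<\min\{1/2,\theta-\theta_*\}$. Starting from $K_1=\eps^{-2}$, we define scales recursively. Put $\widehat K_l^2=(3T^2+6)K_l^2$. Let $\delta\in(0,1)$ be given by Lemma \ref{clt}(ii) for the truncation level $\widehat K_l$, the bound $a_-+T^2$ and the error $\eps$. Then set
$$
\delta_l=\frac{\delta}{T+1},\qquad K_{l+1}=\frac{K_l}{\eps\delta_l}.
$$

A \emph{label} is a triple $\omega=(l,z,h)$ such that
\begin{itemize}
\item $1\le l\le\lceil C_0/\eps\rceil$;
\item $z\in(n^{-1}\mathbb Z)^n$ has at most $\delta_l^{-2}$ nonzero coordinates, and $|z|\le1$;
\item $h\in\mathbb Z^{p_1}$ and $\|h\|_1\le C_0\eps^2n$.
\end{itemize}
The tilt of this label is given by
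$$
\cJ=\operatorname{supp}z,\quad \cI=\operatorname{supp}h,\quad K=\widehat K_l,\quad (a,b,c)=\gamma_{z,d}(\tau),
$$
where $d=h/\sqrt n$ and $\tau=\tau(z,d)$. We denote its density \eqref{L} by $\cL_\omega$.

The number of pairs $(l,z)$ is polynomial in $n$. The number of vectors $h$ is at most
$$
\eps^{-C_0\eps^2n}\sum_{h\in\mathbb Z^{p_1}}\eps^{\|h\|_1}=\eps^{-C_0\eps^2n}\Big(\frac{1+\eps}{1-\eps}\Big)^{p_1}.
$$
So the set $\Omega$ of labels satisfies $|\Omega|\le e^{C\eps n}$ for large $n$, with $C$ independent of $\eps$.

We now assign a label $\omega(X)$ to each $X$ with $\|A\|\le C_0n$, assuming that $n>\max_l\delta_l^{-1}$. Choose measurably a unit top eigenvector $u$ of $H$, and put $w_i=X_i\cdot u$ for $i\le p_1$. Since $\sum w_i^2\le C_0n$, there is a smallest $l\le\lceil C_0/\eps\rceil$ with
\begin{equation}\label{gap}
\sum_{i\le p_1}w_i^2\,\mathbf 1_{\{K_l<|w_i|\le K_{l+1}\}}\le\eps n .
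\end{equation}
To obtain $z$, keep the coordinates of $u$ with $|u_j|>\delta_l$ and round them towards zero to $n^{-1}\mathbb Z$. To obtain $h$, keep the coordinates of $w$ with $|w_i|>K_{l+1}$ and round them towards zero to $\mathbb Z$. All other coordinates are zero. Then
\begin{equation}\label{sizes}
\|z\|_1\le\delta_l^{-1},\qquad \|h\|_1\le\frac{C_0n}{K_{l+1}},\qquad |h|^2\le C_0n,\qquad |\cI|\le C_0\eps^4n,
\end{equation}
and $\omega(X)=(l,z,h)$ is a label.

\subsection{The estimator}
Suppose that $X$ has a label. Define $M=\max(\theta-H,\eps)$ by functional calculus, and let $M'$ be its principal submatrix on $\cJ^c$. Let $W$ be a centered Gaussian vector which vanishes on $\cJ$ and has covariance $(nM')^{-1}$ on $\cJ^c$. The vector $s=\sqrt n\,(\tau u+W)|_{\cJ^c}$ has the density
\begin{equation}\label{k}
k_X(s)=(2\pi)^{-n'/2}(\det M')^{1/2}\exp\{-nW^TMW/2\}.
\end{equation}
Define
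$$
\ell(s,X)=\frac{\cL_{\omega(X)}(s,X)}{|\Omega|\,k_X(s)} .
$$

\medskip
\noindent{\bf Algorithm} (setting {\bf J}). Put $N=n^2$ and toss a fair coin.
\begin{enumerate}
\item On heads, draw $X$ from $\PP$. If $X$ has a label, draw $s^1,\dots,s^N$ independently from $k_X$.
\item On tails, draw $\omega$ uniformly from $\Omega$ and draw $(s^1,X)$ from the tilt of $\omega$. If $\omega$ is not the label of $X$, return $0$. Otherwise draw $s^2,\dots,s^N$ independently from $k_X$.
\item Let $\bar\ell=N^{-1}\sum_r\ell(s^r,X)$, with $\bar\ell=0$ if $X$ has no label. Return
$$
F_{n,\eps}=\frac{2}{1+\bar\ell}\ \mathbf 1_{\{\lambda_{(n)}>x\}} .
$$
\end{enumerate}

The measure $R$ is the law of this experiment. Placing the planted variable among auxiliary draws is a device from pseudo-marginal methods \cite{AR}. It spares us the integration of \eqref{L} over $s$. The rows outside $\cI$ can be drawn by rejection. The constants $\varphi_1$ and $\varphi_2$ are one-dimensional Fourier integrals, because the characteristic function of $X_i\cdot V$ is an explicit product. We analyze only the second moment, and not running time or rounding errors.

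\section{Proof of Theorem \ref{T1} and Theorem \ref{T2}}\label{S3}

In both settings we verify the two bounds
\begin{align}
\varlimsup_{n\to\infty}\frac1n\log\PP(\lmax(H)>\theta)&\le-\min\{I',2J+1\},\label{upper}\\
\varliminf_{n\to\infty}\frac1n\log\PP(\lmax(H)>\theta)&\ge-I.\label{lower}
\end{align}
Together with \eqref{IJ} and \eqref{Iray}, they show that $I'=I$ and that the limit is $-I$. The statement on $\lambda_{(1)}$ then follows by interchanging the samples, which replaces each Rayleigh quotient $\lambda$ by $1-\lambda$.

Throughout, $\cD_n$ is the event of Lemma \ref{esd}. On it $\mu_H$ is within distance $o(1)$ of $\mu$, and its complement is superexponentially small.

\subsection{The verification of (\ref{upper})}\label{S31}
The following pointwise estimate will also give Theorem \ref{T4}.

\begin{prop}\label{key}
There is a constant $C$, independent of $\eps$, such that the following holds for large $n$. If $X\in\cD_n$, $\|A\|\le C_0n$ and $\lmax(H)>\theta$, then a vector $s$ drawn from $k_X$ satisfies
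$$
\ell(s,X)\ge e^{n(I'-C\eps)}
$$
with probability at least $1/2$.
\end{prop}

\begin{proof}
Constants $C$ do not depend on $\eps$ or $n$. The terms $o(1)$ are taken for fixed $\eps$ and are uniform in $X$. The size of $\cJ$ is bounded in $n$. Moreover $a\ge a_-$, $a+|b|^2\le a_-+T^2$ and $|c|^2\le C_0T^2$. So $\zeta$ and $\Psi(a,c)$ are bounded, by Lemma \ref{psi}.

\emph{Step 1: the Gaussian vector.} The bound on the rows gives $\int|s|\,\mu_H(\mathrm ds)\le C$, and hence $\|M\|\le Cn$. As $X\in\cD_n$ and $\eps<\theta-\theta_*$, we have
$$
\frac1n\log\det M=U(\theta)+o(1),\qquad \frac1n\tr M^{-1}=a_-+o(1).
$$
Since $M\ge\eps$, the Schur complement formula gives $\det M'\le\eps^{-|\cJ|}\det M$. Using interlacing for the trace, we obtain
\begin{equation}\label{det}
\frac1n\log\det M'\le U(\theta)+o(1),\qquad\frac1n\tr (M')^{-1}=a_-+o(1).
\end{equation}
The covariance of $W$ has norm at most $1/(n\eps)$. Thus, with probability $1-o(1)$,
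$$
|W|^2=a_-+o(1),\quad W^TMW=1+o(1),\quad u\cdot W=o(1),\quad\|W\|_\infty=o(1).
$$

We have $V=\tau u+e+W$, where the rounding error $e$ is supported on $\cJ$ and $|e|=O(1/n)$. It follows that
\begin{equation}\label{typ}
\frac{|s|^2}n=\tau^2(1-|z|^2)+a_-+o(1)=a+o(1),\qquad \frac{\|s\|_\infty}{\sqrt n}\le T\delta_l+o(1).
\end{equation}
Because $\lmax(H)>\theta$, we have $Mu=\eps u$. Also $e^TMe=o(1)$. Therefore $V^TMV=\tau^2\eps+W^TMW+o(1)$. Since $M\ge\theta-H$, this gives
\begin{equation}\label{energy}
V^THV+W^TMW\ge\theta(a+|b|^2)-T^2\eps-o(1).
\end{equation}

\emph{Step 2: the errors in \eqref{sumf}.} They vanish in setting {\bf L}. In setting {\bf J}, \eqref{sizes} and the choice of $K_{l+1}$ give
$$
|\Delta_3|\le T^2D\,\|h\|_1\|z\|_1\le C\eps n .
$$
For $i\le p_1$ we have $X_i\cdot V=\tau w_i+o(1)+X_i\cdot W$. Here $X_i\cdot W$ is a centered Gaussian variable with variance at most $D^2/\eps$. For $i\in\cI$ we have $\sqrt n\,c_i=\tau h_i$ and $|w_i-h_i|\le1$. Hence
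$$
\E_W\Delta_1\le C|\cI|/\eps\le C\eps n .
$$
For $i\notin\cI$ we use $(X_i\cdot V)^2\le3T^2w_i^2+3+3(X_i\cdot W)^2$. By the choice of $\widehat K_l$,
$$
\big((X_i\cdot V)^2-\widehat K_l^2\big)_+\le3T^2w_i^2\,\mathbf 1_{\{K_l<|w_i|\le K_{l+1}\}}+\frac{3(X_i\cdot W)^4}{K_l^2}.
$$
Now \eqref{gap} and $K_l\ge\eps^{-2}$ give $\E_W\Delta_2\le C\eps n$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{errors}
\Delta_1+\Delta_2+\Delta_3\le C\eps n .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{typ} and the choice of $\delta_l$,
$$
0\le\log\varphi_1(V)\le\log\E e^{Y^2/2}+\eps,\qquad
\log\varphi_2(V)\le\log\E e^{-tY^2/2}+\eps+o(1).
$$
Both $\log\varphi_1(V)$ and $\log\varphi_2(V)$ are bounded for fixed $\eps$. So replacing $p_i$ by $\kappa_in$ in front of them costs $o(n)$. Insert these bounds and \eqref{sumf}, \eqref{det}--\eqref{errors} into \eqref{L} and \eqref{k}. With probability at least $3/4-o(1)$,
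\begin{align*}
\frac1n\log\frac{\cL_{\omega(X)}(s,X)}{k_X(s)}\ge{}&\frac12\big\{\theta(a+|b|^2)+|c|^2-U(\theta)\big\}-\Psi(a,c)\\
&-\kappa_1\log\E e^{Y^2/2}-\kappa_2\log\E e^{-tY^2/2}-C\eps .
\end{align*}
The right side equals $\Phi(a,b,c)-C\eps$. It is at least $I'-C\eps$, because $(a,b,c)$ maximizes $\Phi$ on a ray. Dividing by $|\Omega|\le e^{C\eps n}$ completes the proof.
\end{proof}

Each $\cL_\omega$ is a probability density. Hence
$$
\E\Big[\mathbf 1_{\{\|A\|\le C_0n\}}\int\ell(s,X)k_X(s)\dd s\Big]\le\frac1{|\Omega|}\sum_\omega\E\int\cL_\omega(s,X)\dd s=1 .
$$
Proposition \ref{key} and \eqref{norm} now give
$$
\PP(\lmax(H)>\theta)\le2e^{-n(I'-C\eps)}+e^{-(2J+1)n}+\PP(\cD_n^c).
$$
Letting $n\to\infty$ and then $\eps\to0$ proves \eqref{upper}.

\subsection{The verification of (\ref{lower})}
Here the rows are not truncated. Fix an admissible path in $\cA\times\R^k\times\R^m$, and let $\Phi^*\ge0$ be the maximum of $\Phi$ on it. It suffices to prove \eqref{lower} with $\Phi^*$ in place of $I$. We need only consider those $n$ for which
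\begin{equation}\label{start}
\PP(\lmax(H)\le\theta)\ge1/2,
\end{equation}
since the bound is trivial along the others.

Extend the path backwards to the origin by the segment $(a,0,0)$, $0\le a\le a_-$. To each point $\pi\ne0$ of the extended path we attach a level $\theta_\pi\ge\theta$. It is $\theta$ on the original path and $\chi(a)$ on the segment. By \eqref{Phi0},
\begin{equation}\label{level}
\Phi^{\theta_\pi}(\pi)\le\Phi^* .
\end{equation}

Fix a small $\eps>0$. In setting {\bf J}, Dini's theorem gives $K$ such that
$$
\log\E e^{\min\{Y^2,K^2\}/2}\ge\log\E e^{Y^2/2}-\eps
$$
along the whole path. Each point $\pi=(a,b,c)$ defines a tilt with this $K$, with $\cJ=\{1,\dots,k\}$ and with $\cI=\{1,\dots,m\}$. We write $\nu_\pi$ and $\cL_\pi$ for its densities. At the origin we take $s=0$, so that $X$ has law $\PP$. Below, $C$ may depend on the path but not on $\eps$, while $C_K$ may also depend on $K$.

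\medskip
\emph{Step 1: a bound on the likelihood ratio.} For $\pi\neq0$ let
$$
S_\pi=\big\{s:\ \big||s|^2/n-a\big|\le n^{-1/3},\ \|s\|_\infty\le n^{1/3}\big\}.
$$
We claim that for fixed $\pi$, uniformly over $X\in\cD_n$ with $\lmax(H)\le\theta+\eps$,
\begin{equation}\label{LR}
\int_{S_\pi}\cL_\pi(s,X)\dd s\le\exp\big\{n\big(\Phi^{\theta_\pi}(\pi)+C\eps+o(1)\big)\big\}.
\end{equation}

Put $\theta'=\theta_\pi+2\eps$ and $Q=\theta'-H$, so that $Q\ge\eps$. Let $Q'$ be the principal submatrix of $Q$ on $\cJ^c$. In \eqref{sumf} we have $\Delta_1,\Delta_2\ge0$ and $\Delta_3=O(\sqrt n)$. Thus, on $S_\pi$,
$$
\sum_if_i\le\frac n2\big\{\theta'(a+|b|^2)+|c|^2-V^TQV\big\}+o(n).
$$
By Lemma \ref{clt}(ii), on $S_\pi$ we also have
$$
\log\varphi_1(V)\ge\log\E e^{Y^2/2}-\eps-o(1),\qquad\log\varphi_2(V)=\log\E e^{-tY^2/2}+o(1).
$$
As a function of $s$, the quantity $nV^TQV$ is a nonnegative quadratic polynomial with quadratic part $s^TQ's$. Therefore
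$$
(2\pi)^{-n'/2}\int e^{-nV^TQV/2}\dd s\le(\det Q')^{-1/2}\le e^{-nU(\theta')/2+o(n)}.
$$
The last inequality uses interlacing, the event $\cD_n$, and the fact that $\log$ is continuous and bounded below on $[\eps,\infty)$. By \eqref{L}, the left side of \eqref{LR} is at most $\exp\{n(\Phi^{\theta'}(\pi)+\kappa_1\eps+o(1))\}$. Since $U$ is increasing, $\Phi^{\theta'}(\pi)\le\Phi^{\theta_\pi}(\pi)+\eps(a+|b|^2)$. This proves \eqref{LR}.

\medskip
\emph{Step 2: a chain of matrices.} By Lemma \ref{psi}, $\nu_\pi$ is continuous along the extended path in the $L^2$-Wasserstein distance. Let $\eta>0$, to be chosen below. Take points $\pi_0=0,\pi_1,\dots,\pi_q$ along the path, ending at its endpoint, such that consecutive values of $b$, of $c$ and of $\nu_\pi$ are within distance $\eta$. Couple the corresponding vectors $s^0,\dots,s^q$ by the quantile coupling, independently for different coordinates. The densities $\nu_\pi$ have Gaussian tails. So the event
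$$
\mathcal T=\big\{s^r\in S_{\pi_r}\text{ and }|s^r-s^{r-1}|\le2\eta\sqrt n\text{ for }1\le r\le q\big\}
$$
has probability $1-o(1)$. On $\mathcal T$ the vectors $V^r$ are bounded and $|V^r-V^{r-1}|\le3\eta$.

Given all the $s^r$, draw independent matrices $X^0,\dots,X^q$ from the respective tilted laws. Divide a matrix into \emph{blocks}: each entry of a row in $\cI$ is a block, and each row outside $\cI$ is a block. The blocks $X^r_\alpha$ of $X^r$ are conditionally independent. Let $g^r_\alpha$ be their densities with respect to the original laws. On $\mathcal T$ the row densities are at most $C_K$, and the product of all the entry densities is at most $e^{Cn}$.

Pass from $X^{r-1}$ to $X^r$ by replacing one block at a time, in a fixed order. This produces a chain of $O(n)$ matrices from $X^0$ to $X^q$. On $\mathcal T$, each has a conditional density at most $e^{C_Kn}$ with respect to $\PP$. Hence, with probability $1-o(1)$, they all belong to $\cD_n$.

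We next show that, if $\eta$ is small enough, then with probability $1-o(1)$,
\begin{equation}\label{mismatch}
\sum_\alpha\Big|\log\frac{g^{r-1}_\alpha}{g^r_\alpha}(X^{r-1}_\alpha)\Big|\le\eps n\qquad\text{for }1\le r\le q .
\end{equation}
Work on $\mathcal T$. An entry $(i,j)$ contributes nothing if $j\in\cJ$, and at most $2D|c_i^rs_j^r-c_i^{r-1}s_j^{r-1}|$ otherwise. These terms add up to at most $C\eta n$. For a row $X_i$, the two exponents $f_i$ differ by at most $C|(X_i\cdot V^r)^2-(X_i\cdot V^{r-1})^2|$. Under the original law this has mean at most $C\eta$. So the logarithms of the two normalizing constants differ by at most $C_K\eta$, and each row term in \eqref{mismatch} has conditional mean at most $C_K\eta$. The row terms are conditionally independent, and they are uniformly integrable by Lemma \ref{clt}(i). The weak law of large numbers now gives \eqref{mismatch} for small $\eta$. We fix such an $\eta$.

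\medskip
\emph{Step 3: the top eigenvalue does not jump.} Call a replacement a \emph{jump} if $\lmax\le\theta$ before it and $\lmax>\theta+\eps$ after it. We show that, with probability $1-o(1)$, the chain has no jump. Replacing an entry changes $H$ by $O(n^{-1/2})$ in norm, so it is not a jump.

For the replacement of a row, let $v$ be the old row and $v'$ the new one. Let $H_0$ be the matrix $H$ with this row omitted. Given the $s^r$, the matrix $H_0$ is independent of $v$ and $v'$.

Suppose that the row belongs to the first sample. A jump implies
$$
\lmax(H_0)\le\theta\qquad\text{and}\qquad \frac1n\,v'^T(\theta+\eps-H_0)^{-1}v'>1 .
$$
By Step 2 and interlacing, we may assume that $\mu_{H_0}$ is within $o(1)$ of $\mu$. Then the resolvent has norm at most $1/\eps$, and its normalized trace is at most $a_-+o(1)$. Since $a_-<1$, the Hanson--Wright inequality \cite{HW} bounds the probability of the displayed event by $e^{-c'n}$ for some $c'>0$, when $v'$ has its original law. Under the tilted law the bound is $C_Ke^{-c'n}$.

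Suppose that the row belongs to the second sample. A jump implies $\lmax(H_0)>\theta+\eps$ and $\lmax(H_0-tvv^T/n)\le\theta$. A unit top eigenvector $u$ of $H_0$ must then satisfy $t(v\cdot u)^2>\eps n$. By Lemma \ref{clt}(i), this has probability at most
$$
\frac{C_Kt}{\eps n}\sup_{|u|=1}\E\big[\xi_u^2;\ t\xi_u^2>\eps n\big]=o(1/n).
$$
Summing over the $O(n)$ replacements proves the assertion.

\medskip
\emph{Step 4: conclusion.} At the endpoint, $\theta_{\pi_q}=\theta$ and $\Phi(\pi_q)<0$. Integrate \eqref{LR} with respect to $\PP$. For small $\eps$, it follows that $X^q$ has $\lmax>\theta+\eps$ with probability $1-o(1)$. By \eqref{start}, $X^0$ has $\lmax\le\theta$ with probability at least $1/2$. Put
$$
\mathcal W=\cD_n\cap\{\theta<\lmax(H)\le\theta+\eps\}.
$$
By Steps 2 and 3, with probability at least $1/3$ the events $\mathcal T$ and \eqref{mismatch} hold and some matrix of the chain lies in $\mathcal W$.

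Hence there is a deterministic position in the chain, say between $X^{r-1}$ and $X^r$, for which this happens with probability at least $c''/n$, where $c''>0$. On this event, \eqref{mismatch} bounds the conditional density of the matrix $Z$ in that position by $e^{\eps n}\prod_\alpha g^r_\alpha(Z_\alpha)$. Using \eqref{LR} and \eqref{level}, we obtain
$$
\frac{c''}n\le e^{\eps n}\,\E\Big[\mathbf 1_{\mathcal W}\int_{S_{\pi_r}}\cL_{\pi_r}(s,X)\dd s\Big]\le e^{n(\Phi^*+C\eps+o(1))}\,\PP(\mathcal W).
$$
Let $n\to\infty$ and then $\eps\to0$, and take the infimum over admissible paths. This proves \eqref{lower}, and with it Theorems \ref{T1} and \ref{T2}. \qed

\section{Proofs of Theorems \ref{T3} and \ref{T4}}\label{S4}

\subsection{Proof of Theorem \ref{T3}}
The inequality $I\le J$ is \eqref{IJ}. We first prove equality near the edge, in both settings.

Expand $\Phi_1$ at $b=0$. Use Lemma \ref{clt}(i) for the term with $\kappa_2$, and the sub-Gaussian bound on $\xi_b/|b|$ for the term with $\kappa_1$. This gives
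$$
\Phi_1(a,b)=\frac{|b|^2}2\Big(\frac1a+\theta-\chi(a)\Big)+o(|b|^2),
$$
uniformly in the direction of $b$ and locally uniformly in $(a,t,\theta)$. In setting {\bf J} we have
$$
0\le L_c(s)\le\min\big\{|c|^2s^2/2+C|c|^3|s|^3,\ D^2|c|^2s^2/2\big\}.
$$
Choosing $\zeta=1/a$ in \eqref{Psi}, we get for small $|c|$
$$
\Phi_2(a,c)\ge\frac{|c|^2}2-\log\E e^{L_c(\sqrt a\,g)}\ge\frac{1-a}2|c|^2-C|c|^3 .
$$

As $x\downarrow u_2$, or as $y\uparrow y_-$, the points $a_\pm$ tend to a common limit $a_0\in\cA$, and $J\to0$. Hence there are $r,\eta>0$ such that, for all levels close enough to the edge,
$$
\Phi_1+\Phi_2\ge\eta(|b|^2+|c|^2)\qquad\text{if }|a-a_0|\le r\text{ and }|b|^2+|c|^2\le r^2 .
$$
Consider the region $\{a_0-r\le a\le a_+,\ |b|^2+|c|^2\le r^2\}$. Close to the edge it contains $(a_-,0,0)$, and $\Phi\ge\Phi_0\ge0$ on it. So every admissible path meets its boundary. There
$$
\Phi\ge\min\{\Phi_0(a_+),\ \eta r^2,\ \Phi_0(a_0-r)\}.
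$$
The third number has a positive limit at the edge, because $\chi$ is then strictly decreasing on $(0,a_0)$. The first number is $J$, which tends to zero. Thus $I\ge J$ near the edge. Finally, $I>0$ at all levels, since the tail probabilities are monotone in the level. This proves (i), (ii) and the assertions on $I^{\mathrm L}$.

We turn to (iii). Suppose that $\rho>0$, and fix $x<1$ and $\rho'\in(0,\rho)$. There are vectors $b$ with arbitrarily large norm $r=|b|$ and $\PP(|\xi_b|\le\sqrt r)\ge\rho'$. Put $v=b/r$. Then $v^TBv\le p_2/r$ with probability at least $(\rho')^{p_2}$. Independently, $v^TAv\ge p_1/2$ with probability $1-o(1)$. For large $r$ these two events imply $\lambda_{(n)}>x$. Hence $I(x)\le\kappa_2\log(1/\rho)$.

For the opposite bound we use $I=I'$ and let $t\to\infty$. By Lemma \ref{chi}, $ta_-\to1/(\kappa_2-1)$, while $a_+$ has a positive limit. Fix large numbers $r_1$ and $r_2$. Follow any ray until the first point at which
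$$
ta=r_1,\qquad\text{or}\qquad t|b|^2=r_2^2,\qquad\text{or}\qquad|c|=r_2 .
$$
Since $a+|b|^2=a_-+\tau^2$, this happens at some $\tau\le T$ when $t$ is large. At that point $\Phi_0\ge0$. By the sub-Gaussian bound on $\xi_b$ and Lemma \ref{psi}, uniformly in the ray,
$$
\Phi_1\ge-\kappa_2\log\E\exp\Big\{\frac{-t\xi_b^2}{2(1+r_1)}\Big\}-o(1),\qquad\Phi_2\ge\frac{|c|^2}2-o(1).
$$
If $ta=r_1$, then also $\Phi_0\ge\frac12(\kappa_2-1)\log r_1-C-o(1)$, with $C$ depending only on $\kappa_2$. Consequently
$$
\varliminf_{x\uparrow1}I(x)\ge\min\Big\{\frac{\kappa_2-1}2\log r_1-C,\ \ -\kappa_2\log\sup_{|b|^2=r_2^2/(1+r_1)}\E e^{-\xi_b^2/2},\ \ \frac{r_2^2}2\Big\}.
$$
Letting $r_2\to\infty$ and then $r_1\to\infty$ gives the limit $\kappa_2\log(1/\rho)$.

The choice $b=(r,-r)$ shows that $\rho\ge\PP(\xi_1=\xi_2)$, which is positive if $\xi$ has an atom. For random signs this gives $\rho\ge1/2$. For the reverse inequality, let $|b|\to\infty$. If $\|b\|_\infty\ge|b|^{1/2}$, condition on all signs except that of the largest coordinate. This gives $\E e^{-\xi_b^2/2}\le\frac12+\frac12e^{-|b|/2}$. Otherwise $\xi_b/|b|$ is asymptotically Gaussian, and the expectation tends to zero. So $\rho=1/2$. \qed

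\subsection{Proof of Theorem \ref{T4}}
Let $\widetilde\PP$ be the law of $(X,s^1,\dots,s^N)$ on heads. On tails, the law of these variables restricted to the event $\omega=\omega(X)$ has density $\ell(s^1,X)$ with respect to $\widetilde\PP$. The output $F=F_{n,\eps}$ is symmetric in $s^1,\dots,s^N$. So for $j=1,2$,
$$
\E^R[F^j]=\widetilde\E\Big[\frac{1+\ell(s^1,X)}2\,F^j\Big]=\widetilde\E\Big[\frac{1+\bar\ell}2\,F^j\Big],
$$
where $\ell=0$ if $X$ has no label. For $j=1$ this equals $\PP(\lambda_{(n)}>x)$, which proves unbiasedness. For $j=2$ it equals $\widetilde\E[F]$.

Suppose that $X$ satisfies the conditions of Proposition \ref{key}. Except with probability $2^{-N}$, at least one of the $N$ draws has $\ell\ge e^{n(I-C\eps)}$. In all cases $F\le2$. Therefore
$$
\E^R[F^2]\le2Ne^{-n(I-C\eps)}\,\PP(\lambda_{(n)}>x)+2\big(2^{-N}+e^{-(2J+1)n}+\PP(\cD_n^c)\big).
$$
Theorem \ref{T1} and \eqref{IJ} give the stated bound. By a diagonal argument, there is a sequence $\eps_n\to0$ with $\E^R[F_{n,\eps_n}^2]\le e^{-2nI+o(n)}$. Jensen's inequality gives the matching lower bound. Since $I>0$, asymptotic efficiency follows. \qed

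\section{Appendix}

We begin with the function $\chi$ and the Gaussian rates.

\begin{lem}\label{chi}
There is $a_*\in\cA$ such that $\chi'<0$ to the left of $a_*$ and $\chi'>0$ to its right. In both settings the equation $\chi(a)=\theta$ has two solutions $a_-<a_*<a_+$ in $\cA$. They merge in $\cA$ as the level tends to the edge, and $\Phi_0(a_+)$ equals $J(x)$ or $J^{\mathrm L}(y)$, respectively. In setting {\bf J}, as $t\to\infty$, we have $ta_-\to1/(\kappa_2-1)$ and $a_+\to(\kappa_2-1)/(\kappa-1)$.
\end{lem}

\begin{proof}
The function
$$
a^2\chi'(a)=-1+\kappa_1\Big(\frac a{1-a}\Big)^2+\kappa_2\Big(\frac{ta}{1+ta}\Big)^2
$$
is strictly increasing on $\cA$ and changes sign. This gives $a_*$.

In setting {\bf J}, the equation $\chi(a)=0$ reads
$$
P(a):=t(\kappa-1)a^2-\big(t(\kappa_2-1)-(\kappa_1-1)\big)a+1=0 .
$$
Its discriminant is $\Delta=\kappa^2(x-u_1)(x-u_2)/(1-x)^2$. It has two distinct positive roots exactly when $\sqrt t>(\sqrt{\kappa-1}+\sqrt{\kappa_1\kappa_2})/(\kappa_2-1)$, that is, when $x>u_2$. For $x\ge u_2$ the product of the roots is less than $1$, and $P(1)=\kappa_1(1+t)>0$. So both roots lie in $(0,1)$. Their limits follow from the equation.

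Evaluating $P(-1/t)$ gives $(1+ta_+)(1+ta_-)=\kappa_2(1+t)/(\kappa-1)$. Hence
$$
\frac{\mathrm d}{\mathrm dt}\Phi_0(a_+)=\frac{\kappa_2(a_+-a_-)}{2(1+ta_+)(1+ta_-)}=\frac{\sqrt\Delta}{2t(1+t)} .
$$
The derivative in $x$ is therefore $\sqrt\Delta/(2x)=J'(x)$, and both functions vanish at $u_2$.

In setting {\bf L} the equation is $ya^2-(\kappa_2-1-y)a+1=0$, with discriminant $(y_--y)(y_+-y)$. The derivative of $\Phi_0(a_+)$ in $y$ is $-(a_+-a_-)/2$, which is the derivative of $J^{\mathrm L}$. Both functions vanish at $y_-$.
\end{proof}

The next lemma says that the bulk of the spectrum does not move at speed $n$. The use of concentration for this purpose follows \cite{GZ}.

\begin{lem}\label{esd}
Let $\theta_*=\chi(a_*)$. There is a probability measure $\mu$, compactly supported in $(-\infty,\theta_*]$, such that for $0<a<a_*$ and $\theta'=\chi(a)$,
\begin{equation}\label{U}
\int\frac{\mu(\mathrm ds)}{\theta'-s}=a,\qquad U(\theta')=\theta'a-1-\log a+\kappa_1\log(1-a)+\kappa_2\log(1+ta).
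\end{equation}
Let $d_{\mathrm{Lev}}$ be the L\'evy distance. There are numbers $\eta_n\to0$ such that $\cD_n=\{d_{\mathrm{Lev}}(\mu_H,\mu)\le\eta_n\}$ satisfies $\frac1n\log\PP(\cD_n^c)\to-\infty$. This remains true after the truncation of rows in Section \ref{S22}.
\end{lem}

\begin{proof}
We use the Marchenko--Pastur theorem for i.i.d.\ entries of finite variance and real diagonal weights \cite{SB}. It states that $\mu_H$ converges weakly in probability to a measure $\mu$ whose transform $G(z)=\int(z-s)^{-1}\mu(\mathrm ds)$ satisfies $\chi(G(z))=z$. By Weyl's inequalities and the same theorem for $A$ and $B$, the support of $\mu$ is compact.

For large real $z$, $G$ is the inverse of $\chi$ on $(0,a_*)$. That inverse is analytic on $(\theta_*,\infty)$, whereas $G$ cannot be continued analytically across the right endpoint of the support. So this endpoint is at most $\theta_*$, and the first identity in \eqref{U} holds. Both sides of the second identity have derivative $a$ in $\theta'$, and both equal $\log\theta'+o(1)$ as $\theta'\to\infty$.

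By a diagonal argument, it remains to show that $d_{\mathrm{Lev}}(\mu_H,\mu)>\eta$ is superexponentially unlikely for each fixed $\eta>0$.

In setting {\bf J}, fix a nonreal $z$, and let $f$ be the real or imaginary part of $\frac1n\tr(z-H)^{-1}$. Differentiating the resolvent gives, for all matrices with entries in $[-D,D]$,
$$
\sum_{i,j}|\partial_{ij}f|^2\le\frac C{n^4}\sum_i|X_i|^2\le\frac C{n^2},\qquad|\partial_{ij}^2f|\le\frac C{n^2}.
$$
Let $\operatorname{osc}_{ij}f$ be the oscillation of $f$ in the entry $(i,j)$, the other entries being fixed. Taylor's formula gives $\sum_{i,j}(\operatorname{osc}_{ij}f)^2\le C/n^2$ at every matrix. By \cite[Theorem 6.7]{BLM}, such a pointwise bound implies $\PP(|f-\E f|>\eta)\le2e^{-\eta^2n^2/(2C)}$. Finitely many values of $z$ control the L\'evy distance to $\mu$ up to a given accuracy.

In setting {\bf L}, suppose first that each row is modified independently with probability $o(1)$. Then it is superexponentially unlikely that more than $\eta n$ rows are modified. By the rank inequality, such modifications can be ignored. This covers the truncation of rows. It also lets us replace by zero all entries larger than $\sigma_n\sqrt n$ in modulus, where $\sigma_n\to0$ is chosen so that $n\PP(|\xi|>\sigma_n\sqrt n)\to0$.

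For $r\ge0$, let $f_r(X)$ be the average of $(\varsigma-r)_+$ over the $n$ singular values $\varsigma$ of $X/\sqrt n$. It is a convex function of $X$, and it is $1/n$-Lipschitz in the Hilbert--Schmidt norm. By Talagrand's inequality \cite[Theorem 7.12]{BLM}, it differs from its median by more than $\eta$ with probability at most $4\exp\{-\eta^2n/(C\sigma_n^2)\}$. The median converges to the value given by $\mu$, because the second moments of the singular values are bounded in mean. Finitely many $f_r$ control the L\'evy distance up to a given accuracy.
\end{proof}

\begin{lem}\label{clt}
{\rm(i)} The family $\{\xi_v^2:|v|\le1\}$ is uniformly integrable.

{\rm(ii)} Given $K,C,\eps>0$, there is $\delta\in(0,1)$ with the following property. Let $V=b+v$, where $b$ and $v$ have disjoint supports, $a+|b|^2\le C$, $\|v\|_\infty\le\delta$ and $\big||v|^2-a\big|\le\delta$. Then
$$
\big|\log\varphi_1(V)-\log\E e^{\min\{Y^2,K^2\}/2}\big|\le\eps,\qquad\big|\log\varphi_2(V)-\log\E e^{-tY^2/2}\big|\le\eps .
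$$
\end{lem}

\begin{proof}
Write $\xi=\xi'+\xi''$, where both terms are centered, $\xi'$ is bounded and $\xi''$ has small variance. Uniformly in $|v|\le1$, the sum $\xi'_v$ has bounded fourth moment and $\xi''_v$ has small variance. This gives (i).

By Lindeberg's theorem, the bounded Lipschitz distance between the laws of $\xi_v$ and $\sqrt a\,g$ tends to zero with $\delta$, uniformly in $v$ and $a$. Adding the independent variable $\xi_b$ does not increase this distance. Both test functions are bounded and Lipschitz. Their expectations are bounded below, by Jensen's inequality. This gives (ii).
\end{proof}

\begin{lem}\label{psi}
The infimum in \eqref{Psi} is attained at a unique $\zeta$, and $\nu$ is a probability density with second moment $a$. On $\cA\times\R^m$, the quantities $\zeta$, $\Psi$ and $\nu$ are continuous, the last in the $L^2$-Wasserstein distance. Moreover, $\Psi$ is nondecreasing in $a$, and
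$$
0\le\Psi(a,c)-\Psi(a,0)\le\frac{aD^2|c|^2}2,\qquad\frac{\zeta a-\log\zeta}2\le\Psi(a,c).
$$
\end{lem}

\begin{proof}
For $c=0$ we have $\zeta=1/a$, and $\nu$ is Gaussian. In general, Jensen's inequality and Hoeffding's lemma give
$$
0\le L_c(s)\le\min\{D\|c\|_1|s|,\ D^2|c|^2s^2/2\}.
$$
So the function minimized in \eqref{Psi} is finite, jointly continuous and strictly convex in $\zeta$. It is at least $(\zeta a-\log\zeta)/2$. This gives the existence, uniqueness and continuity of the minimizer, and both lower bounds on $\Psi$. The first order condition says that $\int s^2\nu(s)\dd s=a$. Weak continuity and continuity of second moments give continuity in the Wasserstein distance. Monotonicity in $a$ is clear from \eqref{Psi}. The upper bound follows by taking $\zeta=1/a+D^2|c|^2$.
\end{proof}

The last lemma shows that every ray reaches the height of the mountain pass by time $T$.

\begin{lem}\label{ray}
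The function $\Phi$ attains its maximum on each ray $\gamma_{z,d}$, and this maximum is at least $I$.
\end{lem}

\begin{proof}
Consider setting {\bf J}. Since $\E e^{Y^2/2}\ge(1-a)^{-1/2}$, \eqref{Phi} shows that $\Phi\to-\infty$ as $a\uparrow1$ with $b$ and $c$ bounded. If the ray reaches $a=1$ by time $T$, the maximum is attained and an initial part of the ray is admissible. This proves the claim in that case.

Otherwise the ray is compact, and at its endpoint $\E Y^2=a+|b|^2\ge T^2$. From there, increase $a$ towards $1$ with $b$ and $c$ fixed. We use the heat equation $\partial_a\E f(Y)=\frac12\E f''(Y)$, together with the positive correlation of $Y^2$ and $e^{Y^2/2}$. This gives
$$
\partial_a\log\E e^{Y^2/2}\ge\frac{1+\E Y^2}2,\qquad\partial_a\log\E e^{-tY^2/2}\ge-\frac t2 .
$$
Hence $\partial_a(\Phi+\Psi)\le\frac12\{\kappa_2t-\kappa_1(1+T^2)\}<0$. Since $\Psi$ is nondecreasing in $a$, the function $\Phi$ decreases to $-\infty$ along this continuation.

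In setting {\bf L} the ray is compact. Let $(a_1,b_1,0)$ be its endpoint, so that $a_1+|b_1|^2\ge T^2$. Continue along $1+a=r(1+a_1)$ and $b=\sqrt r\,b_1$, for $r\ge1$. The expectation in $\Phi_1$ stays constant, and so
$$
2\Phi=-yr(1+a_1+|b_1|^2)-\log a+\kappa_2\log r+\text{const}.
$$
Its derivative in $r$ is at most $-y(1+T^2)+\kappa_2=-y$. Again $\Phi$ decreases to $-\infty$.

In both settings we have extended the ray to an admissible path on which the maximum of $\Phi$ is attained on the ray. By \eqref{I}, this maximum is at least $I$.
\end{proof}

\end{document}
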